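\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{chngcntr}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\newcommand{\hW}{\hat{\mathcal{W}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Rate of Topic Estimation under Heavy-Tailed Document Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When document lengths follow a power law, the topics of the Latent Dirichlet Allocation (LDA) model can be estimated from the longest documents alone. Cirkovic and Wang showed that the tensor power method, applied to moments of the $k_D$ longest documents, recovers the topics at rate $k_D^{-1/2}$. Their proof rests on a central limit theorem for the empirical angular measure and on the finite-sample perturbation theorem for the robust tensor power method. We give a short, self-contained proof that uses neither. It also strengthens the result: one random start per topic suffices, and the failure probability of the algorithm drops out of the bound. Their theorems on regular variation and asymptotic normality receive short proofs as well. Lastly, we show that the estimator must be read as a true average when lengths are tied, since the rate can fail otherwise.
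\end{abstract}

\section{Introduction}

The documents of a corpus often differ in length by orders of magnitude. In a long document, the relative word frequencies nearly equal the probabilities that generated them, so a small number of long documents can say a great deal about the topics. Cirkovic and Wang \cite{cw} made this precise for the LDA model with regularly varying document lengths. They proved that the word counts are multivariate regularly varying and that the empirical moments of the $k_D$ longest of $D$ documents are asymptotically normal. These results lead to their main theorem \cite[Theorem 3]{cw}: a tensor decomposition of those moments estimates the topics with error of order $k_D^{-1/2}$.

We prove the main theorem, along with the two that precede it, from textbook facts. The proof has three steps. First, given the lengths, the selected documents are independent, and the classical central limit theorem controls their moments. Second, one rotation makes the whitened tensor nearly diagonal and puts the dewhitening matrix near a fixed matrix, without changing the law of the random starts. Third, we fix the starts before letting $D$ grow. Almost every start is carried near a component by finitely many exact power iterations. Continuity transfers this to the perturbed iteration, and a single quadratic inequality does the rest. Thus every start succeeds, and there is no need to count restarts or to study which one the algorithm selects.

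The only earlier proof we know is that of \cite{cw}. It obtains regular variation from a generalized Breiman theorem \cite{wr} and asymptotic normality from a multivariate version of the limit theorem in \cite{lr}. The rate then comes from a series of whitening estimates, the Davis--Kahan theorem and, above all, Theorem 5.1 of \cite{aghkt}. That theorem quantifies the chance of a well-separated start and shows that errors do not accumulate under deflation. Related quantitative analyses appear in \cite{ay,brv,jgka,mhg}. We use none of these results. They track the dependence on dimension, whereas the theorem of \cite{cw} fixes the vocabulary and the number of topics and leaves its constant unspecified. We can therefore let the errors accumulate.

Several of our ingredients are known. The explicit form of the exact power iterates is from \cite[Theorem 4.1 and Lemma 5.1]{aghkt}, and convergence from almost every start is proved more generally in \cite{brv}. Local contraction of the perturbed iteration is standard \cite{aghkt,ay}. The columns of our rotation are the reference vectors of \cite{cw}, who follow \cite{afhkl,hk}. Conditioning on the ordering variable is the usual device for concomitants of order statistics \cite{bhat}, and our proof of regular variation combines the arguments behind Breiman's lemma and the principle of a single large jump \cite{breiman,resnick}. For a different spectral estimator of LDA, based on matrix eigenvectors, fixed-dimension asymptotics are obtained in \cite{jiang} by the delta method. Our contribution is to show that these elementary ingredients suffice for the algorithm of \cite{cw} as it stands.

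Section \ref{sec:tm} sets out the model and Section \ref{sec:mrv} states the regular variation of the word frequencies. Section \ref{sec:est} describes the estimator, states the main theorem and discusses tied lengths. Section \ref{sec:conc} concludes. All proofs are in Section \ref{sec:tech}. The proof of the main theorem consists of Sections \ref{sec:mproof}--\ref{sec:rocproof} and does not depend on Section \ref{sec:mrv}.

\section{Topic Models}\label{sec:tm}

We work with the LDA model \cite{bnj} in the setting of \cite{cw}. The vocabulary size $W$ and the number of topics $K$ are fixed. The topics $\phi_1,\dots,\phi_K$ lie in the simplex $\Delta^{W-1}$ and form the columns of a matrix $\Phi$. The documents $d=1,\dots,D$ are independent and identically distributed. Document $d$ has an integer length $R_d$ and, independently of $R_d$, topic proportions
\[
\theta_d\sim\text{Dirichlet}(\alpha_1,\dots,\alpha_K).
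\]
We put $\alpha_0=\sum_{i=1}^K\alpha_i$. Let $N_{diw}$ count the occurrences of word $w$ under topic $i$ in document $d$. Then
\[
(N_{diw})_{i,w}\mid R_d,\theta_d\ \sim\ \text{Multinomial}\big(R_d,(\theta_{di}\phi_{iw})_{i,w}\big).
\]
A dot in place of an index denotes a sum over it. Only the counts $N_{d\cdot w}$ are observed. They are conditionally multinomial with probability vector $p_d=\Phi\theta_d$, and we write $\Omega_d=(N_{d\cdot w}/R_d)_w$ for the relative frequencies.

Throughout, $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor, and a prime denotes the transpose. The only moments we need for $Y\sim\text{Multinomial}(n,q)$ are
\begin{equation}\label{eq:mult}
\E[Y/n]=q,\qquad \E\|Y/n-q\|^2=\frac1n\sum_j q_j(1-q_j)\le\frac1n .
\end{equation}

\section{Regular variation of word frequencies}\label{sec:mrv}

\subsection{Background on regular variation}

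Our standing assumption on the lengths is that, for some $\iota>0$ and some function $b$ that is regularly varying with index $1/\iota$,
\begin{equation}\label{eq:rv}
\lim_{t\to\infty}t\,\PP(R_1>b(t)x)=x^{-\iota}=:\nu_\iota((x,\infty)),\qquad x>0 .
\end{equation}
Every such $b$ is asymptotically equivalent to the $(1-1/t)$-quantile of $R_1$, so the choice of $b$ does not matter below.

Let $Z$ be a random vector in $\R_+^n$ and $\rho$ a random vector in $\Delta^{n-1}$. We write $Z\in\text{MRV}(b,\rho)$ if
\begin{equation}\label{eq:mrv}
\lim_{t\to\infty}t\,\E f(Z/b(t))=\int_0^\infty\E f(y\rho)\,\nu_\iota(dy)
\end{equation}
for every bounded continuous $f$ that vanishes near the origin. This is multivariate regular variation with index $\iota$, in the sense of $\mathbb M$-convergence \cite{lrr}, with the limit measure given by the right side. Taking $f(x)=h(x/\|x\|_1,\|x\|_1)$, where $h$ is bounded, continuous and zero at small radii, gives the polar form
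\[
t\,\PP\left[\left(\frac{Z}{\|Z\|_1},\frac{\|Z\|_1}{b(t)}\right)\in\cdot\right]\to\PP(\rho\in\cdot)\times\nu_\iota
\qquad\text{in }\mathbb M(\Delta^{n-1}\times(0,\infty)).
\]

\subsection{The hierarchy of power laws}

In this notation, Theorem 1 of \cite{cw} reads as follows. Section \ref{sec:mrvproof} derives all three parts from one limit.

\begin{theorem}\label{thm:mrv}
Assume \eqref{eq:rv}, and fix $D$, a document $d$ and a topic $i$. Then
\begin{itemize}
\item[(a)] $(N_{d\cdot1},\dots,N_{d\cdot W})\in\mathrm{MRV}(b,\Phi\theta_d)$;
\item[(b)] $(N_{d1\cdot},\dots,N_{dK\cdot})\in\mathrm{MRV}(b,\theta_d)$;
\item[(c)] $(N_{\cdot i1},\dots,N_{\cdot iW})\in\mathrm{MRV}(c_ib,\phi_i)$, where
\[
c_i^\iota=D\,\E[\theta_{1i}^\iota]=D\,\frac{\mathrm B(\alpha_i+\iota,\alpha_0-\alpha_i)}{\mathrm B(\alpha_i,\alpha_0-\alpha_i)} .
\]
\end{itemize}
\end{theorem}

\section{Extreme-value estimation of the topic matrix}\label{sec:est}

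From now on we assume, as in \cite{cw}, that $\Phi$ has full column rank and that $K$ and $\alpha_0$ are known.

\subsection{Background on the tensor power method}

For a tensor $G=\sum_r\gamma_rx_r^{\otimes3}$ and matrices or vectors $B_1,B_2,B_3$, write
\[
G(B_1,B_2,B_3)=\sum_r\gamma_r(B_1'x_r)\otimes(B_2'x_r)\otimes(B_3'x_r).
\]
The power map of $G$ on the unit sphere is
\[
F_G(x)=\frac{G(I,x,x)}{\|G(I,x,x)\|},
\]
with $F_G(x)=x$ if the denominator vanishes. We write $F_G^t$ for its $t$-th iterate. Algorithm \ref{alg:power} extracts one component from $G$. Its starts are drawn independently of the data and afresh in each call.

\begin{algorithm}[ht]
\caption{Robust tensor power method \cite{aghkt}, with inputs $G$, $L$ and $N$.}\label{alg:power}
\begin{enumerate}
\item Draw independent uniform starts $z_1,\dots,z_L$ on the unit sphere of $\R^K$.
\item Choose $\ell$ to maximize $G(x,x,x)$ at $x=F_G^N(z_\ell)$.
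\item Return $v=F_G^{2N}(z_\ell)$, $\lambda=G(v,v,v)$ and the deflated tensor $G-\lambda v^{\otimes3}$.
\end{enumerate}
\end{algorithm}

\subsection{Tensor decomposition of the angular measure moments}

For $r=1,2,3$ let $M^{(r)}=\alpha_0(\alpha_0+1)\cdots(\alpha_0+r-1)\,\E[p_1^{\otimes r}]$. The adjusted moments, in the rescaled form used by \cite{cw}, are
\begin{equation}\label{eq:adj}
\begin{aligned}
\Sigma_{uv}&=M^{(2)}_{uv}-M^{(1)}_uM^{(1)}_v,\\
2\cT_{uvw}&=M^{(3)}_{uvw}-M^{(2)}_{uv}M^{(1)}_w-M^{(2)}_{uw}M^{(1)}_v-M^{(2)}_{vw}M^{(1)}_u+2M^{(1)}_uM^{(1)}_vM^{(1)}_w .
\end{aligned}
\end{equation}
The following identities are due to \cite{afhkl}. A proof is included in Section \ref{sec:mproof}.

\begin{lemma}\label{lem:moments}
We have $\Sigma=\sum_{i=1}^K\alpha_i\phi_i^{\otimes2}$ and $\cT=\sum_{i=1}^K\alpha_i\phi_i^{\otimes3}$.
\end{lemma}

Algorithm \ref{alg:lda} turns estimates of $\Sigma$ and $\cT$ into estimates of the topics. If its first step is undefined, we regard its error as infinite.

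\begin{algorithm}[ht]
\caption{Topic estimation \cite{afhkl,cw}, with inputs $\hS$, $\hT$, $L$ and $N_D$.}\label{alg:lda}
\begin{enumerate}
\item Let the diagonal matrix $\hat\Lambda$ hold the $K$ largest eigenvalues of $\hS$, and let $\hat U$ hold corresponding orthonormal eigenvectors. Put $\hW=\hat U\hat\Lambda^{-1/2}$.
\item Starting from $\hT(\hW,\hW,\hW)$, call Algorithm \ref{alg:power} $K$ times with $N=N_D$, passing each deflated tensor to the next call. Denote the outputs by $(\hat\lambda_i,\hat v_i)$.
\item Return $\hat\beta_i=\hat\lambda_i\hat U\hat\Lambda^{1/2}\hat v_i$ for $i=1,\dots,K$.
\end{enumerate}
\end{algorithm}

The algorithm in \cite{cw} ends by projecting each $\hat\beta_i$ onto $\Delta^{W-1}$. This cannot increase the distance to any topic, so our bound applies to the projected vectors too.

\subsection{Estimation of angular measure moments}\label{sec:momest}

Let $k=k_D$ satisfy the conditions of \cite{cw}: as $D\to\infty$,
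\begin{equation}\label{eq:k}
k\to\infty,\qquad k/D\to0,\qquad \sqrt k/b(D/k)\to0 .
\end{equation}
Let $R_{(k)}$ be the $k$-th largest length. Let $\cI$ be either the set of the $k$ longest documents, with ties broken by index, or the set $\{d:R_d\ge R_{(k)}\}$. Our proofs cover both choices. With $m=|\cI|$, we estimate $\E g(p_1)$ by the average
\begin{equation}\label{eq:avg}
\hat\E g=\frac1m\sum_{d\in\cI}g(\Omega_d).
\end{equation}
In the absence of a tie at $R_{(k)}$, both choices give exactly the formulas of \cite{cw}. We return to ties in Section \ref{sec:ties}. The next result is proved in Section \ref{sec:cltproof}. For monomials of degree one, two and three, it is Theorem 2 of \cite{cw}.

\begin{theorem}\label{thm:clt}
Assume \eqref{eq:rv} and \eqref{eq:k}. For every polynomial $g$ on $\R^W$,
\[
\sqrt k\,\big(\hat\E g-\E g(p_1)\big)\Rightarrow N\big(0,\operatorname{Var}g(p_1)\big).
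\]
\end{theorem}

Define $\hS$ and $\hT$ by substituting the averages \eqref{eq:avg} into \eqref{eq:adj}. Their entries are fixed polynomials in finitely many bounded averages, so Theorem \ref{thm:clt} gives
\begin{equation}\label{eq:rate}
\|\hS-\Sigma\|+\|\hT-\cT\|=O_p(k^{-1/2}).
\end{equation}
We can now state the main theorem.

\begin{theorem}\label{thm:roc}
Assume \eqref{eq:rv}, \eqref{eq:k} and $N_D/\log\log k_D\to\infty$. For every $\varsigma>0$ there is a $\kappa>0$ such that, for every $L\ge1$ and all sufficiently large $D$, the output of Algorithm \ref{alg:lda} satisfies
\[
\PP\left(\min_\pi\max_{1\le i\le K}\|\hat\beta_{\pi(i)}-\phi_i\|>\frac{\kappa}{\sqrt{k_D}}\right)<\varsigma,
\]
where $\pi$ ranges over the permutations of $\{1,\dots,K\}$.
\end{theorem}

Theorem 3 of \cite{cw} assumes in addition that $L\ge\text{poly}(K)\log(1/\delta)$, and it bounds the same probability by $\delta+\varsigma$. It is therefore contained in Theorem \ref{thm:roc}. The proof, in Section \ref{sec:rocproof}, uses nothing about the data except \eqref{eq:rate}.

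\subsection{Ties among the document lengths}\label{sec:ties}

The estimator of \cite{cw} is described there as using $k_D$ documents. Its displayed formulas, however, sum over all $m$ documents with $R_d\ge R_{(k)}$ and divide by $k$. Lengths are integers, so $m$ can exceed $k$. The next result shows that this is harmless for well-behaved length distributions but not under \eqref{eq:rv} alone. A convention such as \eqref{eq:avg} is thus needed for the theorem to hold in its stated generality.

\begin{proposition}\label{prop:ties}
Let $\cI=\{d:R_d\ge R_{(k)}\}$, and replace $\hat\E g$ by $(m/k)\hat\E g$ throughout.
\begin{itemize}
\item[(a)] Theorem \ref{thm:roc} remains true if $m-k=O_p(\sqrt k)$, and Theorem \ref{thm:clt} remains true if $m-k=o_p(\sqrt k)$. Under \eqref{eq:rv} and \eqref{eq:k}, both conditions hold if $\PP(R_1=n)=O(\PP(R_1\ge n)/n)$.
\item[(b)] For every $K$ there are a model and a sequence $k_D$ satisfying \eqref{eq:rv} and \eqref{eq:k} such that, for all $\kappa$, $L$ and $N_D$, the probability in Theorem \ref{thm:roc} tends to one along a subsequence.
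\end{itemize}
\end{proposition}

Part (a) covers the rounded Lomax, Pareto and Pareto mixture distributions in the simulations of \cite{cw}. The proof is in Section \ref{sec:tieproof}.

\section{Conclusion}\label{sec:conc}

The rate of the extreme-value topic estimator follows from conditioning on the lengths, one rotation and one quadratic recursion. The argument also shows that, for a fixed number of topics, restarts are asymptotically unnecessary.

Like the theorem of \cite{cw}, ours is a limit statement for fixed $W$ and $K$. Our constant $\kappa$ may grow exponentially with $K$, and we give no explicit threshold for $D$. Restarts can still help in finite samples, and a theory with growing $K$ would call for quantitative bounds such as those of \cite{aghkt,ay}.

\appendix
\section*{Appendix}
\counterwithin{lemma}{section}

\section{Supporting technical results}\label{sec:tech}

We prove the results in the order in which they were stated.

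\subsection{Proof of Theorem \ref{thm:mrv}}\label{sec:mrvproof}

\begin{proof}[Proof of Theorem \ref{thm:mrv}]
Let $Y_d=(N_{diw})_{i,w}$, so that $\|Y_d\|_1=R_d$, and let $\rho=(\theta_{1i}\phi_{iw})_{i,w}$. Fix $n\ge1$ and put $Z=Y_1+\dots+Y_n$. We claim that, for $f$ as in \eqref{eq:mrv},
\begin{equation}\label{eq:jump}
t\,\E f(Z/b(t))\to n\int_0^\infty\E f(y\rho)\,\nu_\iota(dy).
\end{equation}
Write $b=b(t)$, and choose $a>0$ so that $f(x)=0$ for $\|x\|_1\le na$. Then $f(Z/b)=0$ unless one of $R_1,\dots,R_n$ exceeds $ab$. Two of them do so with probability $O(t^{-2})$. By symmetry,
\[
t\,\E f(Z/b)=n\,t\,\PP(R_1>ab)\,\E[f(Z/b)\mid R_1>ab]+O(1/t).
\]
Given $R_1>ab$, the law of $R_1/b$ converges to $a^\iota\nu_\iota$ restricted to $(a,\infty)$, while $\rho$ keeps its law and remains independent of $R_1$. Under the same conditioning, $Y_1/R_1-\rho\to0$ in probability by \eqref{eq:mult}, and $Y_d/b\to0$ in probability for $d\ge2$. Slutsky's lemma and \eqref{eq:rv} give \eqref{eq:jump}.

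A test function composed with a linear map still vanishes near the origin. Hence (a) and (b) follow from \eqref{eq:jump} with $n=1$ by summing the array over $i$ or over $w$. For (c), take $n=D$, keep row $i$ and divide it by $c_i$. By the homogeneity of $\nu_\iota$, the limit is
\[
D\int_0^\infty\E f(y\theta_{1i}\phi_i/c_i)\,\nu_\iota(dy)
=\frac{D\,\E[\theta_{1i}^\iota]}{c_i^\iota}\int_0^\infty f(y\phi_i)\,\nu_\iota(dy),
\]
and the factor in front equals one. The formula for $\E[\theta_{1i}^\iota]$ holds because $\theta_{1i}\sim\text{Beta}(\alpha_i,\alpha_0-\alpha_i)$.
\end{proof}

\subsection{Moments of $p_d$}\label{sec:mproof}

We use the gamma representation of the Dirichlet law. Its role in moment methods for LDA is developed in \cite{pbl}.

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $\xi_i\sim\text{Gamma}(\alpha_i,1)$ be independent, with sum $\xi\sim\text{Gamma}(\alpha_0,1)$. The vector $(\xi_i/\xi)_i$ has the law of $\theta_1$ and is independent of $\xi$. Thus $X=\sum_i\xi_i\phi_i$ has moments $\E[X^{\otimes r}]=M^{(r)}$, and \eqref{eq:adj} says that $\Sigma$ and $2\cT$ are its second and third central moments. These add over independent summands, and for $\xi_i$ they equal $\alpha_i$ and $2\alpha_i$.
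\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}\label{sec:cltproof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Write $b=b(D/k)$ and fix $x\in(0,1)$. The number of lengths above $xb$ is binomial with mean asymptotic to $x^{-\iota}k$. By Chebyshev's inequality it equals $(x^{-\iota}+o_p(1))k$. When it is at least $k$, we have $R_{(k)}>xb$, and it is then also at least $m$. Since $m\ge k$ and $x$ is arbitrary,
\begin{equation}\label{eq:thr}
\PP(R_{(k)}>b/2)\to1\qquad\text{and}\qquad m/k\to1\text{ in probability}.
\end{equation}

Condition on all the lengths, and suppose that $R_{(k)}>b/2$. The set $\cI$ is now fixed, the pairs $(p_d,\Omega_d)$ are independent, and each $p_d$ has its original law. For $d\in\cI$, Taylor's formula on the simplex gives
\[
\zeta_d:=g(\Omega_d)-g(p_d)=\nabla g(p_d)'(\Omega_d-p_d)+O(\|\Omega_d-p_d\|^2),
\]
and also $\zeta_d=O(\|\Omega_d-p_d\|)$, with constants depending only on $g$. By \eqref{eq:mult}, the linear term has mean zero, and both the mean and the variance of $\zeta_d$ are $O(1/b)$. Therefore, by \eqref{eq:k},
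\[
\E\bigg[\Big(\frac{\sqrt k}{m}\sum_{d\in\cI}\zeta_d\Big)^2\,\bigg|\,R_1,\dots,R_D\bigg]=O\Big(\frac k{b^2}+\frac1b\Big)\to0 .
\]
So $\hat\E g=m^{-1}\sum_{d\in\cI}g(p_d)+o_p(k^{-1/2})$. Given the lengths, the first term is an average of $m\ge k$ independent copies of $g(p_1)$. The classical central limit theorem and \eqref{eq:thr} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:roc}}\label{sec:rocproof}

Let $e_1,\dots,e_K$ be the standard basis of $\R^K$. For $J\subset\{1,\dots,K\}$ put
\[
\lambda_i=\alpha_i^{-1/2},\qquad
A=\begin{bmatrix}\sqrt{\alpha_1}\phi_1&\cdots&\sqrt{\alpha_K}\phi_K\end{bmatrix},\qquad
H_J=\sum_{j\in J}\lambda_je_j^{\otimes3},
\]
and let $H=H_{\{1,\dots,K\}}$. By Lemma \ref{lem:moments},
\begin{equation}\label{eq:fact}
\Sigma=AA',\qquad\cT=H(A',A',A'),\qquad\phi_i=\lambda_iAe_i .
\end{equation}
In this section, the constant $C\ge1$ and the constants in $O(\cdot)$ depend only on $\Phi$ and $\alpha_1,\dots,\alpha_K$. In particular, they do not depend on the starts. We take $C$ large enough to serve in both lemmas below. The first lemma supplies the rotation.

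\begin{lemma}\label{lem:white}
If $\eps$ is small enough and $\|\hS-\Sigma\|+\|\hT-\cT\|\le\eps$, then $\hW$ is defined and there is an orthogonal matrix $Q$, determined by $\hW$, such that
\[
\|\hT(\hW Q,\hW Q,\hW Q)-H\|\le C\eps,\qquad\|\hat U\hat\Lambda^{1/2}Q-A\|\le C\eps .
\]
\end{lemma}

\begin{proof}
By Weyl's inequality, the ordered eigenvalues of $\hS$ are within $\eps$ of those of $\Sigma$, of which $K$ are positive. So $\hW$ is defined and $\|\hW\|=O(1)$. Since $\hW'\hS\hW=I$, the square matrix $B=A'\hW$ satisfies $B'B=\hW'\Sigma\hW=I+O(\eps)$. Its singular values are therefore $1+O(\eps)$. The matrix $Q=(B'B)^{-1/2}B'$ is orthogonal, and $BQ=(BB')^{1/2}=I+O(\eps)$. Now \eqref{eq:fact} gives
\begin{align*}
\hT(\hW Q,\hW Q,\hW Q)&=H(BQ,BQ,BQ)+O(\eps)=H+O(\eps),\\
\hat U\hat\Lambda^{1/2}Q=\hS\hW Q&=ABQ+O(\eps)=A+O(\eps).\qedhere
\end{align*}
\end{proof}

The second lemma treats one call of Algorithm \ref{alg:power}. Call a unit vector $z$ \emph{generic} if the $K$ numbers $\lambda_j|e_j'z|$ are positive and distinct. A uniform unit vector is almost surely generic.

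\begin{lemma}\label{lem:power}
For any $L$ generic starts there are $t_0$ and $\eps_0>0$, depending on these starts, with the following property. Suppose that $J\ne\emptyset$, $0<\eps\le\eps_0$,
\[
\|G-H_J\|\le\eps\qquad\text{and}\qquad N\ge t_0+\log_2\log_2(1/\eps).
\]
Then, for some $i\in J$, the output of Algorithm \ref{alg:power} from these starts satisfies
\[
\|v-e_i\|+|\lambda-\lambda_i|+\|(G-\lambda v^{\otimes3})-H_{J\setminus\{i\}}\|\le C\eps .
\]
\end{lemma}

\begin{proof}
Fix $J$ and one start $z$, and let $i$ maximize $\lambda_j|e_j'z|$ over $j\in J$. Since $H_J(I,x,x)=\sum_{j\in J}\lambda_jx_j^2e_j$, the iterate $F_{H_J}^t(z)$ is, for $t\ge1$, the normalization of the nonzero vector
\[
\sum_{j\in J}\lambda_j^{-1}(\lambda_je_j'z)^{2^t}e_j .
\]
Hence $F_{H_J}^t(z)\to e_i$ as $t\to\infty$.

For any unit vector $x$ we have $1-x_i^2=\sum_{j\ne i}x_j^2\le\|x-e_i\|^2$, and so
\[
\|G(I,x,x)-\lambda_ie_i\|\le2\lambda_{\max}\|x-e_i\|^2+\eps .
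\]
The triangle inequality gives $\|F_G(x)-e_i\|\le2\|G(I,x,x)-\lambda_ie_i\|/\lambda_i$. With $c=(4\lambda_{\max}+2)/\lambda_{\min}$, we obtain
\begin{equation}\label{eq:quad}
\|F_G(x)-e_i\|\le c\max\{\|x-e_i\|^2,\eps\}.
\end{equation}
In other words, $u_t=c\|F_G^t(z)-e_i\|$ satisfies $u_{t+1}\le\max\{u_t^2,c^2\eps\}$.

Choose $t_0$ with $c\|F_{H_J}^{t_0}(z)-e_i\|<1/2$. No denominator vanishes along the exact orbit, so $G\mapsto F_G^{t_0}(z)$ is continuous at $H_J$. Thus there is a positive $\eps_0\le1/(2c^2)$ such that $u_{t_0}\le1/2$ whenever $\|G-H_J\|\le\eps_0$. By induction,
\[
u_{t_0+s}\le\max\{2^{-2^s},c^2\eps\},\qquad s\ge0 .
\]
It follows that $\|F_G^t(z)-e_i\|\le c\eps$ for all $t\ge t_0+\log_2\log_2(1/\eps)$.

Take the largest $t_0$ and the smallest $\eps_0$ over the finitely many pairs $(J,z)$. Whichever start is selected, $\|v-e_i\|\le c\eps$ for some $i\in J$. Then $\lambda=G(v,v,v)=\lambda_i+O(\eps)$ and $\lambda v^{\otimes3}=\lambda_ie_i^{\otimes3}+O(\eps)$, which proves the lemma.
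\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:roc}]
By \eqref{eq:rate}, there is an $a>0$ such that, with $\eps=a/\sqrt k$, the event
\[
E_D=\{\|\hS-\Sigma\|+\|\hT-\cT\|\le\eps\}
\]
has probability at least $1-\varsigma/2$ for large $D$. Take $Q$ from Lemma \ref{lem:white} on $E_D$, and $Q=I$ elsewhere. Write the $KL$ starts as $Qz_1,\dots,Qz_{KL}$. Since $Q$ depends only on the data, the vectors $z_l$ are independent, uniform and independent of the data.

Each step of Algorithm \ref{alg:power} commutes with an orthogonal change of coordinates. Therefore $\hat v_i=Qv_i$, where $(\hat\lambda_i,v_i)$ are the outputs obtained from the tensor $\hT(\hW Q,\hW Q,\hW Q)$ and the starts $\mathbf z=(z_1,\dots,z_{KL})$. On $E_D$, this tensor is within $C\eps$ of $H$.

Fix $\mathbf z$ with all its members generic. We have $\eps\to0$ and $N_D-\log_2\log_2(1/\eps)\to\infty$. So, for $D$ beyond a threshold depending on $\mathbf z$ but not on the data in $E_D$, Lemma \ref{lem:power} applies to the $K$ calls in turn, with errors $C\eps,C^2\eps,\dots,C^K\eps$. Each call removes one index from $J$. After relabeling, $v_i=e_i+O(\eps)$ and $\hat\lambda_i=\lambda_i+O(\eps)$ for every $i$. By Lemma \ref{lem:white} and \eqref{eq:fact},
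\[
\hat\beta_i=\hat\lambda_i\,\hat U\hat\Lambda^{1/2}Q\,v_i=\lambda_iAe_i+O(\eps)=\phi_i+O(\eps).
\]
The error is thus at most $\kappa/\sqrt k$, where $\kappa$ depends on neither $\mathbf z$ nor $L$.

We have shown that, for almost every $\mathbf z$, the conditional probability that $E_D$ occurs and the error exceeds $\kappa/\sqrt k$ is zero for all large $D$. The law of $\mathbf z$ does not depend on $D$, so the unconditional probability tends to zero by dominated convergence. Since $\PP(E_D^c)\le\varsigma/2$, the theorem follows.
\end{proof}

\begin{remark}
As in \cite{cw}, we have held $L$ fixed, but the threshold for $D$ can be taken independent of $L$. Choose $L_0$ so that the following has probability at least $1-\varsigma/4$: in every call, every index $i$ maximizes $\lambda_j|e_j'z|$ for one of the first $L_0$ rotated starts $z$. The finitely many $L\le L_0$ are covered above. For $L>L_0$, fix only these first starts. One of them converges to an $e_i$ with $\lambda_i=\max_{j\in J}\lambda_j$, so the selected vector $x=F_G^N(z_\ell)$ has $H_J(x,x,x)\ge\max_{j\in J}\lambda_j-O(\eps)$. On the sphere, $H_J(x,x,x)$ has maximum $\max_{j\in J}\lambda_j$, attained only at vectors $e_j$ with $j\in J$. By compactness, $c\|x-e_j\|\le1/2$ for such a $j$ once $\eps$ is small. Applying \eqref{eq:quad} to the last $N$ iterations gives the conclusion of Lemma \ref{lem:power} whatever the other starts are, and the proof ends as before.
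\end{remark}

\subsection{Proof of Proposition \ref{prop:ties}}\label{sec:tieproof}

\begin{proof}[Proof of (a)]
The factor $m/k$ changes each average by $O((m-k)/k)$. This preserves \eqref{eq:rate} if $m-k=O_p(\sqrt k)$, and it preserves Theorem \ref{thm:clt} if $m-k=o_p(\sqrt k)$.

For the last claim, write $R_d=q(U_d)$ with $q$ nonincreasing and the $U_d$ independent and uniform on $(0,1)$. Given that the $k$-th smallest $U_d$ equals $u$, we have $R_{(k)}=q(u)$, and the $D-k$ larger values form a uniform sample from $(u,1)$. The conditional mean of $m-k$ is therefore at most $D\,\PP(R_1=q(u))/(1-u)$. Put $b=b(D/k)$. By \eqref{eq:k} and \eqref{eq:thr}, with probability tending to one, $u\le1/2$ and $q(u)>b/2$. The bound is then
\[
O\big(D\,\PP(R_1>b/2)/b\big)=O(k/b)=o(\sqrt k),
\]
and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of (b)]
Let $n_j=\lceil e^{\sqrt j}\rceil$ for $j\ge0$, so that $n_{j+1}/n_j-1\sim1/(2\log n_j)$. Let $R_1$ take values in $\{n_j\}$ with $\PP(R_1\ge n_j)=1/n_j$. Then \eqref{eq:rv} holds with $\iota=1$ and $b(t)=t$, and $k=\lfloor\sqrt D\rfloor$ satisfies \eqref{eq:k}.

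Take $D=n_jn_{j+1}$. The number of lengths that are at least $n_j$ is $n_{j+1}+O_p(\sqrt k)$, and the number that are at least $n_{j+1}$ is $n_j+O_p(\sqrt k)$. Both $k-n_j$ and $n_{j+1}-k$ are asymptotic to $k/(4\log k)$. So $R_{(k)}=n_j$ with probability tending to one, and $\eta=m/k-1$ satisfies $4\eta\log k\to1$ in probability. In particular, $k^{-1/2}=o_p(\eta^2)$.

Now let $W=K$, $\Phi=I$ and $\alpha_1=\dots=\alpha_K=2$. The diagonal entries of $M^{(1)},M^{(2)},M^{(3)}$ are $2,6,24$. By Theorem \ref{thm:clt}, the estimate of $M^{(r)}$ is $(1+\eta)M^{(r)}+O_p(k^{-1/2})$. Hence the off-diagonal entries of $\hS$ and $\hT$ are $O_p(\eta)$, while \eqref{eq:adj} gives
\begin{equation}\label{eq:bias}
\hS_{ii}=2-2\eta+O_p(\eta^2),\qquad\hT_{iii}=2+O_p(\eta^2).
\end{equation}
Let $\hat\beta_1$ come from the first call of Algorithm \ref{alg:power}, and put $x=\hS^{-1}\hat\beta_1=\hat\lambda_1\hW\hat v_1$. Whatever the unit vector $\hat v_1$ is,
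\[
\hT(x,x,x)=\hat\lambda_1^4=(x'\hS x)^2 .
\]
On the event $\|\hat\beta_1-e_i\|\le\kappa/\sqrt k$, we have $x_l=O_p(\eta)$ for $l\ne i$ and $x_i=1/\hS_{ii}+O_p(\eta^2)$. The identity then reduces to $\hT_{iii}=\hS_{ii}+O_p(\eta^2)$. Comparing with \eqref{eq:bias}, we see that this event has probability tending to zero for every $i$.
\end{proof}

\end{document}
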